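# Arbitrarily Weak Charge-Balanced Controls for Spiking a Continuum of Neuron Oscillators: The Role of Phase-Response Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether one weak, charge-balanced stimulus can make a continuum of uncoupled, noise-free neuron oscillators spike together at a prescribed time. The natural frequencies are assumed to have a probability density. We prove that the answer is yes if almost every phase response curve (PRC) in the population has infinitely many Fourier harmonics. For every amplitude bound and every sufficiently large $T$, a $T$-periodic stimulus returns all but an arbitrarily small fraction of the neurons arbitrarily close to their initial phases at every multiple of $T$. Its energy per period is bounded independently of $T$ and of the amplitude bound, and the result holds for the full state-space models. We then consider phase models with a common PRC and a bounded frequency density on a compact band of positive frequencies. Under an amplitude bound, such a population is approximately controllable in measure if and only if the PRC has at least two harmonics. The sinusoidal and SNIPER models are therefore not controllable in this sense.

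## I. Introduction

Electrical stimulation of nervous tissue is subject to two safety requirements: the current must be small, and it must leave no net charge behind [1]. It is also highly underactuated, because one electrode acts on a very large number of cells, no two of which fire at quite the same rate. A basic question is how much authority over spike timing remains under these restrictions.

For one neuron described by a phase model, minimum-power stimuli were derived in [2]. Dasanayake and Li [3] treated the problem with both charge balance and an amplitude bound. They named two further needs: to pass to many neurons, and to validate phase-based designs on the full state-space model. Finite collections of theta, SNIPER and sinusoidal neurons with distinct frequencies were then shown to be controllable [4], by an argument that gives no bound on time or energy as the collection grows. Entrainment methods [5], [6] handle large ensembles, but only across a frequency band that shrinks with the amplitude.

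For a continuum of systems, the main obstacle is the dispersion of the drift. The criterion of [7] concerns driftless ensembles. For spins, the drift can be reversed by an inversion pulse [8]–[10]. Phase models have no such pulse, because no orientation-preserving map conjugates a rotation flow to its inverse. The closest earlier result known to us is the echo of Ott, Platig, Antonsen and Girvan [11]. They computed a partial revival of coherence to second order in the strength of two impulses, and observed that it is absent for a purely sinusoidal response.

In this article, we show that the revival can be made almost complete with arbitrarily weak inputs. We consider uncoupled, noise-free neurons whose frequencies have a density, and prove three results.

- If the PRCs have infinitely many harmonics, one charge-balanced stimulus refocuses almost the whole population at any sufficiently late time (Theorem 1). The neurons are full state-space models and may all have different PRCs.
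- Suppose, in addition, that the neurons have the same rotational symmetry and are distinguished by their frequencies and harmonic amplitudes. Then every assignment of phase maps with this symmetry can be approximated (Theorem 2).
- For phase models with a common PRC and a bounded frequency density on a compact positive band, two harmonics are necessary and sufficient for approximate controllability with bounded inputs (Theorem 3).

The main new step is the reversal of the drift by mode locking. It draws on two known phenomena: randomly timed weak pulses contract phases [12], and circle maps with flat pieces are typically mode-locked [13]. The Lie-algebraic argument that follows it is in the spirit of [8]. The necessity of two harmonics uses the complex-frequency argument of Ott and Antonsen [14].

Section II formulates the problem and proves the three theorems. Section III applies them to the models considered in [3] and gives an explicit energy bound for narrow frequency bands. Section IV discusses their limitations. The technical lemmas are proved in the appendices.

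## II. Charge-Balanced Controls for Spiking a Continuum of Neurons

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The neuron with parameter $\nu$ obeys

$$\dot x=f_\nu(x,I),\tag{1}$$

where $f_\nu$ is $C^\infty$ and the scalar input $I(t)$ is common to all neurons. For $I=0$, the system has an exponentially stable periodic orbit $\gamma_\nu(\theta)$, $\theta\in\mathbb T$, on which $\dot\theta=\omega_\nu>0$. We usually drop the index $\nu$.

The asymptotic phase $\Theta$ is the smooth function on the basin of $\gamma$ that satisfies $\Theta(\gamma(\theta))=\theta$ and grows at rate $\omega$ along unforced solutions [15]. The PRC and its set of *harmonics* are

$$Z(\theta)=\nabla\Theta(\gamma(\theta))\cdot\partial_If(\gamma(\theta),0)=\sum_{k\in\mathbb Z}Z_ke^{ik\theta},\qquad S=\{k\ge1:Z_k\ne0\}.$$

We allow the state space to be the circle itself, which includes the phase model

$$\dot\theta=\omega+Z(\theta)I.\tag{2}$$

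A *population* is a probability measure $\mathbb P$ on a Borel set of parameters in a Euclidean space, with $f,\gamma,\omega,\Theta$ depending on $\nu$ in a Borel way. **Throughout, $\omega$ has a probability density.**

Let $p(t)=\int_0^tI$ be the injected charge. An input is *$M$-admissible* on $[0,T]$ if it is piecewise continuous, $|I|\le M$, and $p(T)=0$. Spikes occur at phase zero. The population version of the problem in [3] asks for an admissible input of small energy $\int_0^TI^2$ that takes the neurons from phase zero at time $0$ to phase zero at time $T$. As in [4], different neurons may complete different numbers of cycles.

A *circle map* is an orientation-preserving homeomorphism of $\mathbb T$, identified with a lift to $\mathbb R$ when convenient. We write $R_\alpha$ for rotation by $\alpha$ and $\exp(V)$ for the time-one map of $\dot\theta=V(\theta)$. The mean over $\mathbb T$ is $\langle\cdot\rangle$, the supremum norm is $\|\cdot\|$, and $|A|$ is the Lebesgue measure of $A\subset\mathbb T$, normalized so that $|\mathbb T|=1$.

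### A. Simultaneous Spiking with Arbitrarily Small Amplitude

**Theorem 1.** *Suppose that $S_\nu$ is infinite for almost every $\nu$. Let $C_\nu$ be a compact subset of the basin, depending measurably on $\nu$, for example the periodic orbit. For every $\varepsilon>0$ there is $E<\infty$ with the following property. For every $M>0$ and all sufficiently large $T$, there is a $T$-periodic input with*

$$|I|\le M,\qquad |p|\le M,\qquad p(T)=0,\qquad\int_0^TI^2dt\le E,$$

*such that all neurons outside a set of probability $\varepsilon$ satisfy*

$$|x(jT)-\gamma(\Theta(x(0)))|<\varepsilon\qquad\text{for all }x(0)\in C_\nu\text{ and }j=1,2,\dots$$

*The input vanishes on initial and final subintervals of $[0,T]$ whose lengths tend to infinity with $T$.*

Thus a population that fires together at time zero fires again in a volley at every multiple of $T$, apart from the stated errors.

The following idealization motivates the proof. Divide the circle into $k$ equal cells, and suppose that a stimulus collapses each cell to its midpoint. The subsequent free rotation advances every midpoint by the same whole number of cells. That number depends on $\omega$, but after $k$ repetitions every neuron is back in its own cell.

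#### 1) Pulses and circle maps

A *pulse* is a piecewise continuous function $w$ with zero integral, supported in some interval $[-D,D]$. Apply it to (1) from $x(-D)=\gamma(\theta-\omega D)$, and define its *phase map* by

$$F(\theta)=\Theta(x(D))-\omega D.$$

The pulse is *regular* for a neuron if these solutions exist, end in the basin, and give an orientation-preserving diffeomorphism $F$.

For each neuron, $\eta w$ is regular when $\eta$ is small. Integrating $\frac{d}{dt}\Theta(x)=\omega+\nabla\Theta\cdot(f(x,\eta w)-f(x,0))$ shows that its phase map satisfies

$$F=\mathrm{id}+\eta v_w+O(\eta^2)\ \text{ in }C^1,\qquad v_w(\theta)=\int Z(\theta+\omega t)w(t)\,dt=\sum_kZ_k\hat w(k\omega)e^{ik\theta},\tag{3}$$

where $\hat w(\xi)=\int w(t)e^{i\xi t}dt$. We use the same definition of $v_w$ for any integrable $w$.

For circle maps $F_1,\dots,F_K$ and $\alpha\in\mathbb T^{K+1}$, put

$$\Pi_\alpha F=R_{\alpha_K}F_K\cdots R_{\alpha_1}F_1R_{\alpha_0}.$$

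The symbol $\mathbb E$ denotes the average over uniformly distributed $\alpha$, for a fixed neuron.

We need two functionals. The first is small when $P$ collapses most of the circle onto $m$ short arcs:

$$c_m(P)=\inf_A\big(1-|A|+|P(A)|\big).$$

Here $A$ ranges over unions of at most $m$ disjoint closed proper arcs. The empty set is allowed, so $c_m\le1$. The second is a trapping margin, defined for $0<\varepsilon<\pi$ by

$$\mu_\varepsilon(g)=\inf_\theta\ \sup_J\ \operatorname{dist}(g(J),\mathbb T\setminus J),$$

where $J$ ranges over closed arcs with $\theta\in J\subset[\theta-\varepsilon,\theta+\varepsilon]$. It is 1-Lipschitz in $g$ for the uniform distance. If $g$ is iterated with errors bounded by a constant smaller than $\mu_\varepsilon(g)$, then every iterate stays within $\varepsilon$ of the starting point.

The next four lemmas are proved in Appendix A.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ such that the following holds for all $m$. If a circle map $P$ is uniformly within $\delta$ of a rotation, then*

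$$\big|\{\alpha:\mu_\varepsilon((R_\alpha P)^{m!})=0\}\big|\le\varepsilon+m\,c_m(P).$$

**Lemma 2.** *If lifts of two circle maps satisfy $\int_0^{2\pi}|P-Q|\le h^2$ with $0\le h\le1$, then*

$$Q(x-h)-h\le P(x)\le Q(x+h)+h.\tag{4}$$

*Consequently $c_m(P)\le c_m(Q)+mh$, which is also trivially true for $h>1$. If $Q$ is a rotation, then $\|P-Q\|\le2h$.*

**Lemma 3.** *If lifts of smooth circle maps satisfy $\langle F_i-G_i\rangle=0$ for $i=1,\dots,K$, then*

$$\mathbb E\big\langle|\Pi_\alpha F-\Pi_\alpha G|^2\big\rangle\le2\exp\Big(2\sum_i\|G_i'-1\|^2\Big)\sum_i\|F_i-G_i\|^2.$$

The last lemma replaces the random angles by deterministic pulse times, and the phase maps by the full model. Given pulses $u_1,\dots,u_K$ and an integer $q$, fix rationally independent numbers $\lambda_0,\dots,\lambda_K>0$ with sum one. For large $T$, let $I_T$ be the input of period $L=T/q$ that consists of the pulses $u_i$ centered at the times $(\lambda_0+\dots+\lambda_{i-1})L$.

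**Lemma 4.** *Suppose that, with probability greater than $1-\varepsilon'$ in $(\nu,\alpha)$, all the pulses are regular and their phase maps satisfy $\mu_\varepsilon((\Pi_\alpha F)^q)>0$. Then, for all large $T$, the input $I_T$ gives*

$$\operatorname{dist}\big(\Theta(x(jT)),\Theta(x(0))\big)\le\varepsilon,\qquad|x(jT)-\gamma(\Theta(x(jT)))|<\varepsilon$$

*for all $x(0)\in C_\nu$ and $j\ge1$, outside a set of neurons of probability $\varepsilon'$.*

#### 2) A burst of weak pulses

Let $w$ be a real Schwartz function with $\hat w(0)=0$. Let $w^D$ be the pulse obtained by restricting $w$ to $[-D,D]$ and subtracting its mean on that interval. Then $\|w^D\|_{L^2}\le\|w\|_{L^2}$, and $w^D\to w$ in $L^1$ as $D\to\infty$. A *burst* consists of $n$ copies of $\eta w^D$, where $\eta=\sqrt{\tau/n}$. Its energy is at most $\tau\|w\|_{L^2}^2$ for all $n$ and $D$.

Consider a neuron for which $v_w=A\cos(k\theta+\beta)$. Let $F$ be the phase map of $\eta w^D$, and put $G=\exp(\eta v_w)+c$, with $c$ chosen so that $\langle F-G\rangle=0$. Both $v_w$ and $v_{w^D}$ have mean zero, so $c=O(\eta^2)$. By (3), as $n\to\infty$,

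$$n\|G'-1\|^2\to\tau\|v_w'\|^2,\qquad n\|F-G\|^2\to\tau\|v_{w^D}-v_w\|^2.\tag{5}$$

The second limit tends to zero as $D\to\infty$.

The *ideal burst* is $B=GR_{\alpha_{n-1}}G\cdots R_{\alpha_1}G$. It commutes with $R_{2\pi/k}$. By monotonicity, $B-\mathrm{id}$ takes its values in an interval of length $2\pi/k$, so

$$\big\langle|B-\mathrm{id}-\langle B-\mathrm{id}\rangle|^2\big\rangle\le\pi^2/k^2.\tag{6}$$

The flow of $v_w$ acts on $e^{ik\theta}$ through a Riccati equation. Hence $B$ acts on $e^{ik\theta}$ as an automorphism of the unit disc, and

$$B'(\theta)=\frac{1-|\zeta|^2}{|e^{ik\theta}-\zeta|^2}$$

for some $|\zeta|<1$. Unless $B$ is a rotation, the set $\{B'\le1\}$ consists of $k$ equally spaced arcs. Using this set in the definition of $c_m$, or the empty set if $B$ is a rotation, gives

$$c_m(B)\le\langle\min(1,B')\rangle\le\langle\sqrt{B'}\rangle\qquad(m\ge k).\tag{7}$$

Since $\langle G'\rangle=1$, we have

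$$\langle\sqrt{G'}\rangle=1-\tfrac12\langle(\sqrt{G'}-1)^2\rangle=1-\eta^2k^2A^2/16+O(\eta^3).$$

For uniform $\theta$, the successive arguments of $G$ in $B(\theta)$ are independent and uniform. The chain rule therefore yields

$$\mathbb E\langle\sqrt{B'}\rangle=\langle\sqrt{G'}\rangle^n\to\exp(-\tau k^2A^2/16).\tag{8}$$

#### 3) Proof of Theorem 1

Fix $\varepsilon\in(0,1)$ and take $\delta$ from Lemma 1. Discard a set of neurons of probability less than $\varepsilon$, so that $0<a\le\omega\le b$ for the rest.

*The stimulus.* Let $\psi$ be a smooth function with $0\le\psi\le1$, supported in $(-a/2,a/2)$ and equal to one on $[-a/4,a/4]$. For $j\ge1$, define a real Schwartz function $w_j$ by

$$\hat w_j(\xi)=\psi(|\xi|-\xi_j),\qquad\xi_j=ja/2.$$

The interval $(\xi_{j-1},\xi_{j+1})$ contains at most one multiple of $\omega$. By (3), $v_{w_j}$ is therefore either zero or a single harmonic, of some order $k_j$. Each integer occurs as $k_j$ at most twice.

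Our pulse sequence consists of one burst for each $j=N,\dots,m$, all with the same $\tau,D,n$. We choose $N,m,\tau,D,n$ in this order. Let $P=\Pi_\alpha F$ be the product of the true phase maps, and let

$$Q=\Pi_\alpha G=R_{\beta_m}B_m\cdots R_{\beta_N}B_NR_{\beta_{N-1}}$$

be the ideal product. Here the $\beta_j$ are the angles that lie outside the bursts.

*Step 1: $Q$ is close to a rotation.* Condition on the angles inside the bursts and fix $\theta$. The points at which its orbit enters the maps $B_j$ are independent and uniform. Put $c=\sum_j\beta_j+\sum_j\langle B_j-\mathrm{id}\rangle$. Then $Q(\theta)-\theta-c$ is a sum of independent centered variables. Bursts with $v_{w_j}=0$ are rotations and contribute nothing. By (6),

$$\mathbb E\langle|Q-R_c|^2\rangle\le2\pi^2\sum_{k>(N-1)a/(2b)}k^{-2}.$$

This bound does not depend on $m,\tau,D,n$ or on the neuron. By Markov's inequality, we can fix $N$ so large that

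$$\int_0^{2\pi}|Q-R_c|\le\delta^2/8\quad\text{with probability at least }1-\varepsilon\text{ in }\alpha.\tag{9}$$

*Step 2: $Q$ collapses the circle.* Since $S_\nu$ is infinite, we can fix $m$ so that all but a fraction $\varepsilon$ of the neurons have a harmonic $k$ with $\xi_N\le k\omega\le\xi_m$. Then we fix $\tau$ so that, after discarding another fraction $\varepsilon$, one such harmonic satisfies

$$m\exp(-\tau k^2|Z_k|^2/4)<\varepsilon.$$

For this harmonic, $k\le m$. Moreover, some $j\in[N,m]$ has $\hat w_j(k\omega)=1$, so that $A=2|Z_k|$ in (8).

Write $Q=HR_{\beta_j}B_jR_{\beta_{j-1}}\tilde H$, and condition on all angles except $\beta_j$ and $\beta_{j-1}$. If $U$ is a union of at most $m$ arcs, so is $\tilde U=(R_{\beta_{j-1}}\tilde H)^{-1}U$. By Fubini's theorem, the averages of $|\tilde U|$ and $|Q(\tilde U)|$ over these two angles are $|U|$ and $|B_j(U)|$. Hence $\mathbb Ec_m(Q)\le\mathbb Ec_m(B_j)$. By (7) and (8), for every $D$,

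$$\limsup_{n\to\infty}\ m\,\mathbb Ec_m(Q)<\varepsilon.\tag{10}$$

*Step 3: the true map is locked.* Put $h=(\int_0^{2\pi}|P-Q|)^{1/2}$. Lemma 3 and (5) give

$$\lim_{D\to\infty}\limsup_{n\to\infty}\mathbb Eh=0.\tag{11}$$

Write $o(1)$ for quantities that vanish in this iterated limit. By Lemma 2 and (9)–(11), $P$ is within $\delta$ of a rotation with probability at least $1-\varepsilon-o(1)$, and $m\,\mathbb Ec_m(P)\le\varepsilon+o(1)$.

Neither $c_m(P)$ nor the distance from $P$ to the rotations depends on the last angle $\alpha_K$. We apply Lemma 1 to that angle, with $q=m!$. For each neuron that was not discarded,

$$\mu_\varepsilon(P^q)>0\quad\text{with probability at least }1-3\varepsilon-o(1)\text{ in }\alpha.$$

Now apply Fatou's lemma in $\nu$, first as $n\to\infty$ and then as $D\to\infty$. We obtain a $D$ such that, for all large $n$, the hypothesis of Lemma 4 holds with $\varepsilon'=7\varepsilon$.

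*Step 4: the constraints.* Every pulse has zero net charge. The amplitude and the running charge are $O(n^{-1/2})$, so we fix $n$ large enough that both are at most $M$. The energy of $I_T$ on $[0,T]$ is at most

$$E=q\tau\sum_{j=N}^m\|w_j\|_{L^2}^2,$$

which does not depend on $M$ or $T$. The initial and final silences have lengths $\lambda_0L-D$ and $\lambda_KL-D$.

For all large $T$, Lemma 4 bounds the error in the theorem by $(1+\|\gamma'\|)\varepsilon$, outside a set of probability $7\varepsilon$. The norms $\|\gamma_\nu'\|$ are bounded outside a set of arbitrarily small probability, and $\varepsilon$ was arbitrary. This completes the proof. ∎

**Remark 1.** The exceptional set cannot be removed. Consider (2) with a common PRC and $\omega\in[a,b]$. Starting from a common phase,

$$\theta_b(T)-\theta_a(T)\ge(b-a-2M\|Z\|)T.$$

For small $M$ and large $T$, every phase is thus occupied by some neuron. The same inequality shows that the volleys of Theorem 1 cannot come from entrainment to a common firing rate.

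### B. Steering to Arbitrary Phase Patterns

Fix $M>0$. A Borel family $\Phi=(\Phi_\nu)$ of circle maps is *attainable* if the following holds for every $\varepsilon>0$ and all sufficiently large $T$. There is an $M$-admissible input on $[0,T]$ that, for all neurons outside a set of probability $\varepsilon$, carries every $\gamma(\theta)$ to within $\varepsilon$ of $\gamma(\Phi(\theta))$.

**Theorem 2.** *Suppose that*

*(a) every $S_\nu$ is infinite and has the same greatest common divisor $\kappa$;*

*(b) distinct parameters $\nu$ give distinct sequences $(\omega,|Z_1|,|Z_2|,\dots)$.*

*Then, for every $M>0$, every Borel family of circle maps that commute with $R_{2\pi/\kappa}$ is attainable.*

Condition (b) holds whenever distinct neurons have distinct frequencies. By choosing rotations that depend on $\nu$, we can steer any phase profile approximately to any other. If $\kappa=1$, we can also collapse the complement of an arbitrarily short arc into a small neighborhood of phase zero. This produces a volley without knowledge of the initial phases, provided that they lie outside that arc.

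*Proof. Step 1: composition and limits.* We define attainability on a Borel subset of the population in the same way.

If $\Phi$ and $\Psi$ are attainable on a set, so is $\Psi\Phi$. To see this, first fix an input that realizes $\Psi$ with accuracy $\varepsilon$. By continuous dependence, it carries every state within some $\delta_\nu>0$ of $\gamma(\theta)$ to within $2\varepsilon$ of $\gamma(\Psi(\theta))$, for each nonexceptional neuron. Choose $\delta\le\varepsilon$ such that $\delta_\nu\ge\delta$ outside a further set of probability $\varepsilon$. Then precede this input by one that realizes $\Phi$ with accuracy $\delta$.

It follows directly from the definition that attainability passes to limits. Precisely, suppose that $\Phi^n_\nu\to\Phi_\nu$ uniformly for almost every $\nu$, and that the $\Phi^n$ are attainable on sets whose probabilities tend to one. Then $\Phi$ is attainable.

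*Step 2: reversal of the drift.* Theorem 1 gives two facts.

**(F1)** The family $R_{\omega s}$ is attainable for every real $s$.

For $s\ge0$, append a silence of length $s$ to one period of the input of Theorem 1. For $s<0$, shorten its final silence by $|s|$. In both cases, use the continuity of the unforced time-$s$ map near $\gamma$.

**(F2)** The phase map $F$ of a pulse bounded by $M$ is attainable on the set where the pulse is regular.

Follow the pulse by the input of Theorem 1, taking $C_\nu$ to be the image of $\gamma$ under the pulse on that set. This attains $R_{\omega D}FR_{\omega D}$, and (F1) removes the two rotations.

The rest of the proof uses only (F1), (F2), (b), and the fact that each $S_\nu$ has at least two elements and greatest common divisor $\kappa$.

*Step 3: a Lie algebra.* Let $\mathcal L$ consist of the Borel families $V$ of smooth real vector fields on $\mathbb T$ for which $\exp(tV)$ is attainable for all real $t$. The Trotter and commutator product formulas converge uniformly on $\mathbb T$ for each $\nu$. By Step 1, $\mathcal L$ is therefore a Lie algebra under $[V,W]=VW'-V'W$. It is closed under smooth limits taken in $C^1$ for each $\nu$, and under conjugation by its own flows. The same is true of $\mathcal L_{\mathbb C}=\mathcal L+i\mathcal L$.

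By (F1), the constant field $\omega$ belongs to $\mathcal L$. For a pulse $w$, let $F_n$ be the phase map of $tw/n$. By (3), the iterates $F_n^n$ converge to $\exp(tv_w)$, so $v_w\in\mathcal L$. Now take

$$w=\tfrac l2\mathbf 1_{[-1/l,1/l]}-\tfrac1{2l}\mathbf 1_{[-l,l]}$$

and let $l\to\infty$. Then $\hat w(\xi)\to1$ boundedly for $\xi\neq0$, which gives $Y=Z-Z_0\in\mathcal L$.

Suppose that $\varphi=(\varphi_0,\varphi_1,\dots)$ is a sequence of members of $\mathcal L$ that do not depend on $\theta$. We claim that, for every bounded Borel function $r:\mathbb R^{\mathbb N}\to\mathbb C$,

$$\sum_kV_ke^{ik\theta}\in\mathcal L_{\mathbb C}\quad\Longrightarrow\quad\sum_kr(k\varphi)V_ke^{ik\theta}\in\mathcal L_{\mathbb C}.\tag{12}$$

For $r(y)=\exp(i\sum s_jy_j)$ with a finite sum, this is conjugation by an attainable rotation. The functions $r$ that satisfy (12) form a vector space closed under bounded pointwise limits. The claim follows from the functional monotone class theorem.

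*Step 4: isolating neurons and harmonics.* By (12) with $\varphi_0=\omega$, the field $V=\sum_{0<k\omega\le s}Z_ke^{ik\theta}$ lies in $\mathcal L_{\mathbb C}$. So does the mean of $[V,Y]$, again by (12). This mean equals $-2i\phi_s$, where

$$\phi_s=\sum_{0<k\omega\le s}k|Z_k|^2.$$

Hence $\phi_s\in\mathcal L$. Let $\varphi$ list $\omega$ and the $\phi_s$ with $s$ rational.

The map $(\nu,k)\mapsto k\varphi(\nu)$ is injective for $k\ne0$. Indeed, its value determines the step function $s\mapsto k\phi_s$. The jumps of this function occur on the set $\omega S_\nu$, which generates the group $\kappa\omega\mathbb Z$. This determines $\omega$, and then $k\omega$ determines $k$. The sizes of the jumps determine the $|Z_l|$, and (b) determines $\nu$.

An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [16, Section 15.A]. Thus $r(k\varphi(\nu))$ can be any bounded Borel function of $(\nu,k)$ with $k\ne0$. Applying (12) to $Y$, we obtain

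$$\chi(\nu)Z_ke^{ik\theta}\in\mathcal L_{\mathbb C}\tag{13}$$

for every $k\ne0$ and every bounded Borel $\chi$. By truncation, (13) holds for every Borel $\chi$.

*Step 5: generating all harmonics.* Let $S_0$ be a finite set of at least two positive integers with greatest common divisor $\kappa$, and put $\mathcal N=\{\nu:S_\nu\supset S_0\}$. Countably many such sets $\mathcal N$ cover the population.

Let $\Lambda$ consist of the integers $k$ such that $\chi e^{ik\theta}\in\mathcal L_{\mathbb C}$ for all Borel $\chi$ vanishing outside $\mathcal N$. This set is symmetric, and it contains $S_0$ by (13). It is closed under sums of distinct elements, because

$$[e^{ik\theta},e^{il\theta}]=i(l-k)e^{i(k+l)\theta}.$$

For nonzero $k\in\Lambda$, choose $l\in S_0$ with $l\ne|k|$. Then $2k=(k+l)+(k-l)\in\Lambda$. Hence $\Lambda$ is a group, and it contains $\kappa\mathbb Z$.

It follows that $\mathcal L$ contains $\chi(\nu)V(\theta)$ for every Borel indicator $\chi$ and every smooth $2\pi/\kappa$-periodic $V$.

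A circle map that commutes with $R_{2\pi/\kappa}$ is, by mollification, a uniform limit of diffeomorphisms with the same symmetry. Linear interpolation with the identity shows that each of these is the time-one map of a time-dependent $2\pi/\kappa$-periodic field. It is therefore a limit of compositions of maps $\exp(V)$. By Step 1, all families with this symmetry that take finitely many values are attainable. Every Borel family with this symmetry is a pointwise limit of such families. ∎

### C. A Necessary and Sufficient Condition for Phase Models

Consider (2) with a common smooth PRC and parameter $\nu=\omega$. We call the population *approximately controllable with bound $M$* if, from every Borel initial phase profile, $M$-admissible inputs can reach every Borel target profile up to an arbitrarily small error in probability.

**Theorem 3.** *Let $\omega$ have a density bounded by $\rho$ and supported in $[a,b]\subset(0,\infty)$, and let $0<M<\infty$. The population is approximately controllable with bound $M$ if and only if $Z$ has at least two harmonics. More precisely:*

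*(i) If $Z$ has at least two harmonics and $\kappa=\gcd S$, then every Borel family of circle maps that commute with $R_{2\pi/\kappa}$ is attainable.*

*(ii) If $Z=Z_0+z\sin(\kappa\theta-\beta)$ with $z\ge0$, and the neurons start at a common phase, then for every input with $|I|\le M$, every $T>0$, and every arc $J$ of length $\ell$,*

$$\mathbb P\{\theta(T)\in J\}\le2\rho\ell\Big(\frac{\kappa(b-a)}4+\kappa zM+\frac1T\Big).\tag{14}$$

*For inputs of any amplitude with energy at most $E$, the same bound holds with $\kappa zM$ replaced by $\kappa^2z^2E/2$ and the right side multiplied by $\sqrt e$.*

*Proof.* Part (ii) is proved in Appendix C. It rules out steering the profile $0$ to the profile $\pi$. Indeed, bounded inputs need a time bounded away from zero to bring any neuron near $\pi$, and (14) then prevents concentration there.

In part (i), the case of infinite $S$ is Theorem 2. Suppose that $S$ is finite, and add a constant bias $I_0$ with $0<|I_0|\le M/2$ and $|I_0|\,\|Z\|<a$. The biased neuron

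$$\dot\theta=\omega+I_0Z(\theta)+Z(\theta)u$$

is again an oscillator, with input $u$ and frequency $\tilde\omega=\langle(\omega+I_0Z)^{-1}\rangle^{-1}$. This frequency is a smooth function of $\omega$ with positive derivative, so it has a density. Appendix B shows that the PRC of the biased neuron has infinitely many harmonics.

Theorem 1, and hence (F1), therefore applies to the biased population with bound $M/2$. For any real $s$ and all large $T$, a charge-balanced $u$ of duration $T/2$ approximates the time-$s/2$ map of $\dot\theta=\omega+I_0Z$. This map is within $|sI_0|\,\|Z\|/2$ of $R_{\omega s/2}$.

Concatenate the resulting inputs for the biases $I_0$ and $-I_0$. The total input is $M$-admissible. Its effect is within $|sI_0|\,\|Z\|$ of $R_{\omega s}$, up to an arbitrarily small error in probability. Since $I_0$ can be arbitrarily small, (F1) holds for the original population.

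In a phase model, a pulse realizes $R_{\omega D}FR_{\omega D}$ exactly. Following it by an input that approximates the identity shows that this family is attainable, so (F1) implies (F2). Steps 3–5 of the proof of Theorem 2 now give (i). ∎

## III. Example

The examples in [3] fall into two groups: mathematically ideal models and conductance-based models. The same method solves the single-neuron problem for both groups. For a continuum of neurons, the ideal models meet an obstruction that disappears once the PRC has enough harmonics.

### A. Sinusoidal and SNIPER Phase Models

The PRCs $z\sin\theta$ and $z(1-\cos\theta)$ have one harmonic. For frequencies uniform on $[a,b]$ and a common initial phase, (14) becomes

$$\mathbb P\{\theta(T)\in J\}\le\ell\Big(\frac12+\frac{2zM}{b-a}+\frac2{(b-a)T}\Big).$$

Gathering half of the population in an arc of small length $\ell$ at a time $T\ge1$ therefore requires both amplitude and energy of order at least $1/\ell$. Waiting longer does not help.

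In contrast, the PRC $\sin\theta+c\sin2\theta$ gives approximate controllability for every $c\ne0$ and every $M>0$.

### B. Theta Neuron Phase Model

The theta neuron

$$\dot\theta=1+\cos\theta+(1-\cos\theta)(I_b+I)$$

is usually made heterogeneous through its baseline current $I_b$. This changes the gain of the PRC as well as the frequency, so Theorem 3 does not apply directly. The obstruction nevertheless persists.

Suppose that $I_b$ has a bounded density on a compact interval and that the neurons start at a common phase. Appendix C shows that, for $|I|\le M$ and $T\ge1$,

$$\mathbb P\{\theta(T)\in J\}\le C\ell,\tag{15}$$

where $C$ depends only on $M$ and the distribution of $I_b$. Thus the controllability of finite theta ensembles [4] does not extend to the continuum under an amplitude bound.

### C. Morris-Lecar and Hodgkin-Huxley Models

Let the baseline current of either model have a density on an interval where the periodic orbit is exponentially stable and $d\omega/dI_b\ne0$. Then $\omega$ has a density and condition (b) holds. Theorem 1 applies to the full equations provided that almost all the PRCs have infinitely many harmonics. Theorem 2 applies if, in addition, $Z_1\ne0$ almost everywhere.

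We have not verified these conditions on the PRC for particular conductances. For a narrow band and a fixed accuracy, however, one nonzero coefficient suffices, and the energy is explicit.

**Proposition 1.** *Consider a population of full models with $0<a\le\omega\le b$. Suppose that, for some $k\ge3$, we have $b/a<1+1/k$ and $|Z_k|\ge z>0$ for all neurons. Let $0<\varepsilon<1$ and*

$$E>\frac{4(b-a)}{\pi z^2}\log\frac1\varepsilon.$$

*For every $M>0$ and all large $T$, there is a $T$-periodic $M$-admissible input, with energy at most $E$ per period, that has the following effect. For all neurons outside a set of probability $\varepsilon$, and all initial states on the periodic orbit, the asymptotic phase at every time $jT$ is within $2\pi/k$ of its initial value.*

*Proof.* The band $[ka,kb]$ is disjoint from $[la,lb]$ for $l\ne k$. Choose a smooth even $\hat w$, with values in $[0,1]$, that equals one on $\pm[ka,kb]$ and vanishes outside a small neighborhood of this set. Then $v_w=2|Z_k|\cos(k\theta+\beta)$, and $\|w\|_{L^2}^2$ is as close to $k(b-a)/\pi$ as we wish. We can therefore choose $\tau$ with

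$$e^{-\tau k^2z^2/4}<\varepsilon,\qquad k\tau\|w\|_{L^2}^2\le E.$$

Use a single burst and $q=k$. Define $P$, $Q$ and $h$ as in the proof of Theorem 1, so that (11) holds.

If $Q$ is not a rotation, then $\{Q'\le1\}$ consists of the translates $U+2\pi l/k$ of one arc $U$. Let $U^-$ be $U$ shortened by $h$ at both ends, and let $U^+$ be $Q(U)$ lengthened by $h$ at both ends. For $h\le1$, (4) gives

$$P(U^-+2\pi l/k)\subset U^++2\pi l/k\qquad(l\in\mathbb Z).$$

As the last angle varies, $U^+$ lies in the interior of some translate $U^-+2\pi l_0/k$ with probability at least

$$k(|U^-|-|U^+|)\ge1-\langle\sqrt{Q'}\rangle-kh.$$

The right side is nonpositive if $Q$ is a rotation or $h>1$, so it is a valid lower bound in all cases.

When this event occurs, $P^k-2\pi l_0$ maps every translate of $U^-$ into its own interior. Each $\theta$ has a left endpoint of such a translate in $[\theta-2\pi/k,\theta)$ and a right endpoint in $(\theta,\theta+2\pi/k]$. The arc between them is mapped into its interior, and only finitely many such arcs occur. Hence $\mu_{2\pi/k}(P^k)>0$.

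By (8), (11) and Fatou's lemma, there is a $D$ such that the hypothesis of Lemma 4 holds for all large $n$, with accuracy $2\pi/k$ and $\varepsilon'=\varepsilon$. Taking $n$ large enough enforces the amplitude bound. ∎

## IV. Discussion

In this paper, we studied the spiking of a continuum of uncoupled, noise-free neurons by one bounded, charge-balanced input. For the phase-model populations of Theorem 3, approximate controllability is decided by the number of harmonics of the PRC. The size of the amplitude bound and the width of the frequency band do not affect the answer. For PRCs with infinitely many harmonics, the refocusing holds in the full state-space model, because the long silences return the neurons to their periodic orbits before each pulse.

The stimulus of Theorem 1 also needs little information. It uses bounds on the frequencies and a few parameters that must be large enough, but not the phases of the Fourier coefficients of any PRC.

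We do not claim that these stimuli have minimum energy. The general construction uses $m!$ repetitions, and we give no estimate of how large $T$ must be. Over such long times, intrinsic noise and coupling will matter. It remains open to find the least energy and time for a given accuracy, and to treat full models whose PRCs have at least two, but only finitely many, harmonics.

## Appendix A: Proofs of Lemmas 1–4

*Proof of Lemma 1.* Irrational rotations have dense orbits. We can therefore choose $l$ such that, for all $\beta$ outside a set of measure $\varepsilon$, the points $0,\beta,\dots,l\beta$ meet every open arc of length $\varepsilon/4$. Put $\delta=\varepsilon/(8l)$.

Let $H=R_\alpha P$, and suppose that $\|P-R_c\|\le\delta$. For $j\le l$, the point $H^j(x)$ is within $\varepsilon/8$ of $x+j(\alpha+c)$. Thus, for $\alpha$ outside a set of measure $\varepsilon$, every orbit of $H$ meets every open arc of length $\varepsilon/2$.

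Next, let $A$ be a nonempty union of at most $m$ disjoint closed arcs $A_i$, and let $\Gamma_j$ be the closures of the complementary arcs. The set of $\alpha$ for which some $P(A_i)+\alpha$ meets some $\Gamma_j$ has measure at most

$$\sum_{i,j}\big(|P(A_i)|+|\Gamma_j|\big)\le m\big(|P(A)|+1-|A|\big).$$

For all other $\alpha$, the map $H$ sends each $A_i$ into the interior of one of these arcs. The induced map on indices has a cycle of length at most $m$. Taking the infimum over $A$, we conclude that $g=H^{m!}$ maps some arc $[x,y]$ into its interior, for all $\alpha$ outside a set of measure $m\,c_m(P)$.

Suppose that both conclusions hold. Choose the lift of $g$ with $g(x)>x$ and $g(y)<y$. This lift commutes with the lifts of $H$. Therefore $g(x')>x'$ at every point $x'$ of the $H$-orbit of $x$ modulo $2\pi$, and $g(y')<y'$ at every point $y'$ of the orbit of $y$.

Given $\theta$, choose such points $x'\in(\theta-\varepsilon/2,\theta)$ and $y'\in(\theta,\theta+\varepsilon/2)$. Then $g$ maps $[x',y']$ into its interior. These arcs have length less than $\varepsilon$, and finitely many of them cover $\mathbb T$. Hence $\mu_\varepsilon(g)>0$. ∎

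*Proof of Lemma 2.* We may assume $h>0$. If $P(x)>Q(x+h)+h$, then monotonicity gives $P-Q>h$ on $[x,x+h]$, which contradicts the hypothesis. The lower bound in (4) is proved in the same way, and the statement about rotations follows.

Given $A$, shorten each of its arcs by $h$ at both ends, and drop the arcs that disappear. By (4), $P([x+h,y-h])\subset[Q(x)-h,Q(y)+h]$. Each arc therefore adds at most $4h/(2\pi)\le h$ to the quantity that defines $c_m$. ∎

*Proof of Lemma 3.* Fix $\theta$. Let $x_i$ and $y_i$ be the arguments of $F_i$ and $G_i$ in the two products, and put $\Delta_i=x_i-y_i$. Then $\Delta_1=0$ and

$$\Delta_{i+1}=F_i(y_i+\Delta_i)-G_i(y_i),$$

where $\Delta_{K+1}$ is the difference of the two products at $\theta$.

Given $\alpha_0,\dots,\alpha_{i-2}$, the number $\Delta_i$ is fixed and $y_i$ is uniform modulo $2\pi$. Since $\langle F_i-\mathrm{id}\rangle=\langle G_i-\mathrm{id}\rangle$, the increment $\Delta_{i+1}-\Delta_i$ has conditional mean zero. Its absolute value is at most $\|F_i-G_i\|+\|G_i'-1\|\,|\Delta_i|$. Therefore

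$$\mathbb E\Delta_{i+1}^2\le(1+2\|G_i'-1\|^2)\,\mathbb E\Delta_i^2+2\|F_i-G_i\|^2.$$

Iterating this inequality and averaging over $\theta$ proves the lemma. ∎

*Proof of Lemma 4.* Let $\Psi(\nu,\alpha)$ be bounded, measurable in $\nu$, and continuous in $\alpha$. We claim that

$$\int\Psi(\nu,\omega L\lambda)\,d\mathbb P\to\int\mathbb E\Psi(\nu,\alpha)\,d\mathbb P\qquad(L\to\infty).\tag{16}$$

For $\Psi=\chi(\nu)e^{il\cdot\alpha}$ with a nonzero integer vector $l$, this is the Riemann–Lebesgue lemma. Indeed, $l\cdot\lambda\ne0$, and the image of $\chi\,d\mathbb P$ under $\omega$ has a density. The general case follows from Fejér approximation in $\alpha$ and dominated convergence in $\nu$.

Put $g_{\nu,L}=(\Pi_{\omega L\lambda}F)^q$, and define its margin to be zero if some pulse is not regular. Apply (16) to a continuous function of the margin that vanishes on $[0,\mu_0]$ and equals one on $[2\mu_0,\infty)$. For small $\mu_0>0$, this gives

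$$\liminf_{L\to\infty}\mathbb P\{\mu_\varepsilon(g_{\nu,L})>\mu_0\}>1-\varepsilon'.\tag{17}$$

Now fix a neuron for which all pulses are regular. Choose a compact neighborhood $U$ of $\gamma$ in the basin that every pulse carries into a compact subset of the basin. The unforced flow attracts compact subsets of the basin uniformly to $\gamma$, and the lengths of all silences tend to infinity with $L$. By induction, the state at every pulse onset and at the end of every period lies in $U$ and is within $o(1)$ of $\gamma$. This estimate is uniform in time and in $x(0)\in C_\nu$.

Each pulse therefore acts on the asymptotic phase as $F_i$ does, up to an error $o(1)$. An interval of length $T$ contains the fixed number $qK$ of pulses. By uniform continuity,

$$\sup_{j\ge0,\ x(0)\in C_\nu}\operatorname{dist}\Big(\Theta\big(x((j+1)T)\big),\ g_{\nu,L}\big(\Theta(x(jT))\big)\Big)\to0.$$

For large $L$, outside a set of neurons of arbitrarily small probability, this error is less than $\mu_0$ and $|x(jT)-\gamma(\Theta(x(jT)))|<\varepsilon$ for all $j\geq1$. The lemma now follows from (17) and the trapping property of $\mu_\varepsilon$. ∎

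## Appendix B: The PRC of a Biased Phase Model

Let $Z$ be a trigonometric polynomial of degree $n$ with at least two harmonics. Let $I_0\ne0$ and $W=\omega+I_0Z>0$. The phase $\phi(\theta)$ of the biased neuron satisfies $\phi'=\tilde\omega/W$, and its PRC is

$$\tilde Z(\phi(\theta))=\phi'Z=(\tilde\omega-\omega\phi')/I_0.$$

Suppose that $\tilde Z$ has finitely many harmonics. Then $\phi'=V(\phi)$ for an entire function $V$.

Continue $\phi$ analytically along a vertical ray that avoids the zeros of $W$, into an upper half-plane that is free of them. There, with $\zeta=e^{i\theta}$, the function $1/W$ is a convergent power series in $\zeta$ that vanishes to order exactly $n$. Hence

$$\phi=\phi_0+y(\zeta),\qquad y=\sum_{l\ge n}y_l\zeta^l,\qquad y_n\ne0.$$

The differential equation persists under continuation and becomes

$$i\zeta\,\frac{dy}{d\zeta}=V(\phi_0+y).$$

The terms of orders $0$ and $n$ give $V(\phi_0)=0$ and $V'(\phi_0)=in$.

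Suppose that $l$ is the least index not divisible by $n$ with $y_l\ne0$. No power $y^j$ with $j\ge2$ contains the term $\zeta^l$. The terms of order $l$ therefore give $ily_l=iny_l$, which is impossible.

Thus $y$, and with it $W$, is a function of $\zeta^n$. It follows that $Z$ has period $2\pi/n$. Since its degree is $n$, its only harmonic is $n$, which is a contradiction. ∎

## Appendix C: Models with One Harmonic

*Proof of Theorem 3(ii).* The variable $\zeta=e^{i(\kappa\theta-\beta)}$ satisfies

$$\dot\zeta=i\kappa(\omega+Z_0I)\zeta+\tfrac12\kappa zI(\zeta^2-1).$$

As in [14], we allow complex frequencies with $\operatorname{Im}\omega=y\ge0$. Then

$$\frac d{dt}|\zeta|^2=-2\kappa y|\zeta|^2-\kappa zI(1-|\zeta|^2)\operatorname{Re}\zeta,\tag{18}$$

so the closed unit disc is invariant. Thus $\zeta(T)$ is a bounded holomorphic function of $\omega$ in the upper half-plane, continuous up to the real axis.

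Suppose first that $\omega$ has the Cauchy distribution with center $\omega_0=(a+b)/2$ and scale $y=(b-a)/2$. Let $\zeta_*(t)$ be the solution for the frequency $\omega_0+iy$. By Poisson's formula, the mean of $\zeta(T)^l$ is $\zeta_*(T)^l$ for every $l\ge0$. Hence the density of $\zeta(T)$ with respect to normalized arc length is a Poisson kernel. Its maximum is $1/\sigma(T)$, where

$$\sigma=\frac{1-|\zeta_*|}{1+|\zeta_*|}.$$

By (18), almost everywhere,

$$\dot\sigma\ge\tfrac12\kappa y(1-\sigma^2)-\kappa z|I|\sigma\ge\tfrac12\kappa y-\big(\tfrac12\kappa y+\kappa z|I|\big)\sigma.$$

Consequently,

$$\sigma(T)\ge\frac{\kappa y}2\int_0^T\exp\Big(-\frac{\kappa ys}2-\kappa z\int_{T-s}^T|I|\Big)ds.\tag{19}$$

For $|I|\le M$, the inequality $\int_0^Te^{-cs}ds\ge(c+1/T)^{-1}$ gives

$$\frac1{\sigma(T)}\le\frac2{\kappa y}\Big(\frac{\kappa y}2+\kappa zM+\frac1T\Big).$$

The Cauchy density is at least $1/(2\pi y)$ on $[a,b]$, so the true density is at most $2\pi y\rho$ times the Cauchy density. The event $\theta(T)\in J$ places $\zeta(T)$ in an arc of normalized length at most $\kappa\ell/(2\pi)$. Multiplying these three bounds gives (14).

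For the energy bound, use

$$\kappa z\int_{T-s}^T|I|\le\kappa z\sqrt{Es}\le\tfrac12+\tfrac12\kappa^2z^2Es$$

in (19). ∎

*Proof of (15).* We use a complex baseline current, as in [17]. The theta equation is equivalent to $\cot(\theta/2)=\dot\chi/\chi$, where $\ddot\chi+(I_b+I)\chi=0$ with real initial data. Thus

$$\zeta=e^{i\theta}=\frac{\dot\chi+i\chi}{\dot\chi-i\chi}.$$

For $\operatorname{Im}I_b=y\ge0$, we have $\frac d{dt}\operatorname{Im}(-\dot\chi\bar\chi)=y|\chi|^2$. Hence

$$1-|\zeta(T)|^2=\frac{4y\int_0^T|\chi|^2dt}{|\dot\chi(T)-i\chi(T)|^2}\ge0.$$

Take $I_b=i$. The coefficient of the linear equation is then bounded by $1+M$, so

$$\int_{T-1}^T|\chi|^2dt\ge c(M)\big(|\chi(T)|^2+|\dot\chi(T)|^2\big)$$

with $c(M)>0$. Thus $|\zeta(T)|$ is bounded away from one, uniformly in the input and in $T\ge1$.

As above, $\theta(T)$ then has a uniformly bounded density when $I_b$ has the standard Cauchy distribution. A bounded density with compact support is at most a constant multiple of the Cauchy density, which proves (15). ∎

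## References

[1] D. R. Merrill, M. Bikson, and J. G. R. Jefferys, "Electrical stimulation of excitable tissue: design of efficacious and safe protocols," *J. Neurosci. Methods*, vol. 141, 2005.

[2] J. Moehlis, E. Shea-Brown, and H. Rabitz, "Optimal inputs for phase models of spiking neurons," *J. Comput. Nonlinear Dyn.*, vol. 1, 2006.

[3] I. Dasanayake and J.-S. Li, "Charge-balanced minimum-power controls for spiking neuron oscillators," arXiv:1109.3798, 2011.

[4] J.-S. Li, I. Dasanayake, and J. Ruths, "Control and synchronization of neuron ensembles," *IEEE Trans. Autom. Control*, vol. 58, 2013. arXiv:1111.6306.

[5] A. Zlotnik and J.-S. Li, "Optimal entrainment of neural oscillator ensembles," *J. Neural Eng.*, vol. 9, 2012. arXiv:1202.5080.

[6] A. Zlotnik, R. Nagao, I. Z. Kiss, and J.-S. Li, "Phase-selective entrainment of nonlinear oscillator ensembles," *Nat. Commun.*, vol. 7, 2016.

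[7] A. Agrachev, Yu. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," *ESAIM Control Optim. Calc. Var.*, vol. 22, 2016. arXiv:1603.07133.

[8] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[9] K. Beauchard, J.-M. Coron, and P. Rouchon, "Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations," *Commun. Math. Phys.*, vol. 296, 2010. arXiv:0903.2720.

[10] R. Robin, N. Augier, U. Boscain, and M. Sigalotti, "Ensemble qubit controllability with a single control via adiabatic and rotating wave approximations," arXiv:2003.05831, 2020.

[11] E. Ott, J. H. Platig, T. M. Antonsen, and M. Girvan, "Echo phenomena in large systems of coupled oscillators," *Chaos*, vol. 18, 2008. arXiv:0807.4499.

[12] H. Nakao, K. Arai, K. Nagai, Y. Tsubo, and Y. Kuramoto, "Synchrony of limit-cycle oscillators induced by random external impulses," *Phys. Rev. E*, vol. 72, 2005. arXiv:nlin/0505029.

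[13] C. Boyd, "On the structure of the family of Cherry fields on the torus," *Ergodic Theory Dynam. Systems*, vol. 5, 1985.

[14] E. Ott and T. M. Antonsen, "Low dimensional behavior of large systems of globally coupled oscillators," *Chaos*, vol. 18, 2008.

[15] J. Guckenheimer, "Isochrons and phaseless sets," *J. Math. Biol.*, vol. 1, 1975.

[16] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[17] E. Montbrió, D. Pazó, and A. Roxin, "Macroscopic description for networks of spiking neurons," *Phys. Rev. X*, vol. 5, 2015.
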